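# A Short Proof of a Sharp Concentration Result for Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the concentration theorem of Bakhshizadeh, Maleki and de la Peña for sums of independent copies of a random variable with $\mathbb P(X>t)\le e^{-I(t)}$. Their bound has a Gaussian regime and a heavy-tailed regime, which were treated separately. We obtain both, with the same constants, from one inequality whose proof takes two displays. We also prove an identity at the boundary between the regimes that the original argument takes for granted. The identity can fail only if $X$ has an atom at one particular point of $(0,2\mathbb E X)$. An example shows that the original statement can then be false, and our formulation covers this case as well.

*Mathematics Subject Classification:* 60E15, 60F10, 60G50

## I. Introduction

Many guarantees in statistics and machine learning rest on a tail bound for a sum of independent random variables. When the summands are heavy-tailed, their moment generating function (MGF) is infinite, and Chernoff's method cannot be applied to them directly. Bakhshizadeh, Maleki and de la Peña [1] used truncation to obtain a bound that adapts to a general tail. It is Gaussian up to a threshold $t_{\max}$, and beyond the threshold it follows the tail of one summand. Our aim is to simplify the proof of this theorem.

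The only earlier proof we know is the original one. It is not long, but it has two avoidable complications.

1. It leaves two parameters free and selects them differently in the two regimes. In the Gaussian regime, one must then check that the minimizing parameter lies in the range where the MGF bound holds.
2. That check treats $t_{\max}$, which is defined as a supremum, as the solution of an equation. The equation is not proved in [1], and it does not always hold.

Both disappear from the probabilistic argument if the deviation and the Chernoff parameter are scaled by the same factor $\theta\in[0,1]$. The whole exponent is then scaled by $\theta^2$. Hence the computation that gives the heavy-tailed bound at one point also gives a Gaussian bound at every smaller point, with no optimization and no cases.

The tools are classical and are the same as in [1]. Truncation followed by Chernoff's method goes back at least to Fuk and Nagaev [2], [3]. Exponentially weighted second moments were used for subWeibull tails by Lanzinger and Stadtmüller [4], Dedecker and Fan [5], and Fan [6]. More recent work on heavy tails treats U-statistics [7], martingales in Banach spaces [8], and nonlinear functions that are bounded above [9]. Our contributions are the reduction to one inequality and the treatment of the threshold. Section IV gives a detailed comparison.

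## II. Our main contributions

### A. Concentration

Let $X_1,\dots,X_m$ be independent copies of an integrable random variable $X$. Write $\mu=\mathbb E X$, $S_m=\sum_{i=1}^m X_i$ and $z_+=\max(z,0)$. The following terminology and notation are taken from [1].

**Definition 1.** A function $I:(0,\infty)\to[0,\infty)$ *captures the right tail* of $X$ when $\mathbb P(X>t)\le e^{-I(t)}$ for every $t>0$.

Fix such a function and a number $\beta\in(0,1]$. For $L>0$, put

$$
Z^L=X\,\mathbb I(X\le L)-\mu,\qquad a(L)=\frac{\beta I(L)}{L},\qquad v(L)=\mathbb E\Big[(Z^L)^2e^{a(L)Z^L_+}\Big].
$$

The last quantity is called $v(L,\beta)$ in [1]. It is finite exactly when $\mathbb E[X^2\,\mathbb I(X<0)]<\infty$, which we assume throughout. Finally, with $\sup\emptyset=0$, put

$$
c_s=1-\frac{\beta\, v(ms)\,I(ms)}{2ms^2}\quad(s>0),\qquad t_{\max}=\sup\Big\{s>0:\ c_s\le\tfrac12\Big\}.
\tag{1}
$$

The condition $c_s\le\frac12$ means $s\le\beta v(ms)I(ms)/(ms)$, so this is the threshold of [1].

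All of the probabilistic work is in the next lemma.

**Lemma 1.** *For all $s>0$ and $0\le t\le s$,*

$$
\mathbb P(S_m-\mathbb E S_m>mt)\le \exp\Big(-\frac{t^2}{s^2}\,c_s\,\beta I(ms)\Big)+m\,e^{-I(ms)}.
\tag{2}
$$

*Proof.* Let $\theta=t/s$ and $L=ms$, and abbreviate $a=a(L)$, $v=v(L)$, $Z=Z^L$. Truncation only removes positive values, so $\mathbb E Z\le0$. For real $z$, the second derivative of $u\mapsto e^{uaz}$ is at most $a^2z^2e^{az_+}$ on $[0,1]$. Taylor's formula therefore gives

$$
\mathbb E\, e^{\theta aZ}\le 1+\theta a\,\mathbb E Z+\tfrac12\theta^2a^2v\le e^{\theta^2a^2v/2}.
$$

Let $Z_i=X_i\,\mathbb I(X_i\le L)-\mu$. Since $mt=\theta L$, Markov's inequality and independence yield

$$
\mathbb P\Big(\sum_{i=1}^m Z_i>mt\Big)\le e^{-\theta^2aL}\,e^{m\theta^2a^2v/2}=e^{-\theta^2c_s\beta I(L)}.
$$

Finally, $S_m-\mathbb E S_m=\sum_i Z_i$ unless some $X_i$ exceeds $L$, an event of probability at most $me^{-I(L)}$. ∎

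Taking $s=\max(t,t_{\max})$ gives the main theorem of [1], in the following form.

**Theorem 1 (General Concentration).** *Suppose that $I$ is continuous and $t_{\max}<\infty$. Then*

$$
\mathbb P(S_m-\mathbb E S_m>mt)\le
\begin{cases}
\exp\big(-c_t\,\beta I(mt)\big)+m\,e^{-I(mt)}, & t\ge t_{\max},\ t>0,\\[2mm]
\exp\Big(-\dfrac{t^2}{2t_{\max}^2}\,\beta I(mt_{\max})\Big)+m\,e^{-I(mt_{\max})}, & 0\le t<t_{\max},
\end{cases}
\tag{3}
$$

*and $\frac12\le c_t\le1$ in the first line. The second line is equal to*

$$
\exp\Big(-\frac{mt^2}{2v(mt_{\max})}\Big)+m\exp\Big(-\frac{mt_{\max}^2}{\beta\,v(mt_{\max})}\Big),
\tag{4}
$$

*except possibly when*

$$
0<mt_{\max}<2\mu\quad\text{and}\quad \mathbb P(X=mt_{\max})>0.
\tag{5}
$$

The only thing left to check is the value of $c_s$ at $s=t_{\max}$. We do this in Section V.

**Remark 1.** Theorem 1 of [1] consists of the first line of (3) and the bound (4), and does not mention (5). Condition (5) never holds for a centered variable or for a variable without atoms. Section III shows that (4) can be false under (5), so the exception cannot be dropped. Inequality (3) has no exception.

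**Remark 2.** The assumptions in [1] that $I$ is increasing and that $I(t)=O(t)$ are not needed. The cases we have left out, namely $v\equiv\infty$, $t_{\max}=\infty$ and $t=t_{\max}=0$, are those in which the formulas of [1] are undefined.

### B. Applications of Theorem 1

In practice one usually knows only an upper bound for $v$. The variant in [1, Remark 2], which is meant for this situation, follows in the same way.

**Corollary 1.** *Lemma 1 remains true when $v$ is replaced in (1) by a finite function $\bar v\ge v$. If $I$ and $\bar v$ are continuous and the resulting threshold is finite, then the bounds (3) and (4) hold with $\bar v$ in place of $v$, with no exceptional case.*

*Proof.* The first display in the proof of Lemma 1 stays valid when $v$ is increased, and the rest of that proof is unchanged. Under the continuity assumptions, $s\mapsto c_s$ is continuous. Hence $c_{t_{\max}}=\frac12$ whenever $t_{\max}>0$, that is, $\beta\bar v(mt_{\max})I(mt_{\max})=mt_{\max}^2$. Now take $s=\max(t,t_{\max})$ in (2). ∎

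## III. Discussion of the sharpness of Theorem 1

Outside (5), Theorem 1 has exactly the constants of [1]. Here we show that (4) can fail under (5), even when every hypothesis of [1] holds. The example is not used in the proof of the theorem.

Let $m=5$, $\beta=1$ and $p=10^{-4}$, and suppose that

$$
\mathbb P(X=0)=\mathbb P(X=2)=p,\qquad \mathbb P(X=0.99)=\mathbb P(X=1.01)=\tfrac12-p.
$$

Then $\mu=1$. Let $I:\mathbb R\to(0,1)$ be continuous and strictly increasing, with $I(0.99)=p$ and $I(1.01)=\frac12$. The tail $\mathbb P(X>u)$ equals $1-p\le e^{-p}$ on $(0,0.99)$, equals $\frac12\le e^{-1/2}$ on $[0.99,1.01)$, and is at most $p\le e^{-1}$ afterwards. So $I$ captures it.

With $L=5s$, the condition $c_s\le\frac12$ reads $L^2\le5v(L)I(L)$.

1. If $L<1.01$, then $Z^L=-1$ with probability at least $\frac12$, so $5v(L)I(L)\ge\frac52I(L)$. As $L\uparrow1.01$, this lower bound tends to $1.25>1.01^2$. The condition therefore holds just below $1.01$.
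2. If $L\ge1.01$, then $a(L)<1$ and $|Z^L|\le1$, and $|Z^L|=0.01$ outside an event of probability $2p$. Hence $v(L)\le e\,(10^{-4}+2p)<9\cdot10^{-4}$, and the condition fails.

Thus $mt_{\max}=1.01$ and $t_{\max}=0.202$. At $t=0.1$, expression (4) is at most

$$
e^{-27}+5e^{-226}<10^{-11}.
$$

However, $S_5-\mathbb E S_5\ge0.96>mt$ whenever $X_1=2$ and the other four summands are nonzero. This event has probability $p(1-p)^4>9\cdot10^{-5}$, so (4) is not an upper bound.

## IV. Comparison with existing proofs

### A. Theorem 1 of Bakhshizadeh, Maleki and de la Peña (2023) [1]

The original proof has the following steps.

1. A lemma bounds the log-MGF of $Z^L$ at $\lambda$ in terms of a two-parameter quantity $k(L,\lambda)$, using an expansion with a random intermediate point.
2. Markov's inequality and a union bound give a tail bound in which $L$ and $\lambda$ are still to be chosen.
3. Above the threshold, one takes $L=mt$ and $\lambda=a(L)$.
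4. Below the threshold, one takes $L=mt_{\max}$ and the minimizer $\lambda=t/v(L)$.
5. The last choice is justified by the monotonicity of $v$ in $\beta$ and by the identity $c_{t_{\max}}=\frac12$. The identity is then used again to rewrite the term coming from the union bound.

The two displays in the proof of Lemma 1 do the work of steps 1 and 2. The single substitution $s=\max(t,t_{\max})$ replaces the choices in steps 3 and 4, and the admissibility check in step 5 becomes $t\le s$. When the identity holds, our Chernoff parameter $\theta a$ has the same value as the one in [1], but its validity no longer depends on the identity. We need the identity only to convert (3) into (4). Its short proof in Section V supplies a step that the original argument also requires.

### B. Lanzinger and Stadtmüller (2000) [4] and Theorem 2.1 of Fan (2015) [6]

These are the closest predecessors of Lemma 1 that we know of apart from [1]. Let $X$ be centered, let $0<\alpha<1$, and let $K=\mathbb E[X^2\exp(X_+^\alpha)]<\infty$. The inequality of [4], as quoted in [6], states that for $x,y>0$,

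$$
\mathbb P(S_m\ge x)\le\exp\Big(-\frac{x}{y^{1-\alpha}}\Big(1-\frac{mK}{2xy^{1-\alpha}}\Big)\Big)+m\,e^{-y^\alpha}\,\mathbb E\exp(X_+^\alpha).
$$

Fan proves a two-regime version for martingales. His Lemma 4.1, which he attributes to [5], is an MGF estimate of the same kind as our first display.

For a fixed truncation level $y$, the exponent above is affine in $x$, and a Gaussian bound requires tuning $y$ to $x$. In (2), the exponent is already quadratic in the deviation at every fixed truncation level. This is why one inequality serves both regimes.

## V. Proofs of our main results

It remains to deduce Theorem 1 from Lemma 1.

### A. The value at the threshold

**Lemma 2.** *If $I$ is continuous and $0<t_{\max}<\infty$, then $c_{t_{\max}}\ge\frac12$. The inequality can be strict only if (5) holds.*

*Proof.* With $g_L(z)=z^2e^{a(L)z_+}$, we have

$$
v(L)=\mathbb E\big[g_L(X-\mu)\,\mathbb I(X\le L)\big]+g_L(-\mu)\,\mathbb P(X>L).
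$$

The function $a$ is continuous. For $L$ in a compact subset of $(0,\infty)$, the integrand is at most a constant times $1+X^2\,\mathbb I(X<0)$. By dominated convergence, $v$ is right-continuous, has left limits, and satisfies

$$
v(L)-v(L-)=\big(g_L(L-\mu)-g_L(-\mu)\big)\,\mathbb P(X=L).
\tag{6}
$$

Since $c_s>\frac12$ for all $s>t_{\max}$, right-continuity gives $c_{t_{\max}}\ge\frac12$.

If the inequality is strict, then $t_{\max}$ is a limit from the left of points $s$ with $c_s\le\frac12$. So $v$ jumps downward at $L=mt_{\max}$. By (6), this requires $\mathbb P(X=L)>0$. It also requires $L<2\mu$, since otherwise $L-\mu\ge|\mu|$ and hence $g_L(L-\mu)\ge g_L(-\mu)$. ∎

### B. Proof of Theorem 1

Take $s=\max(t,t_{\max})$ in Lemma 1. By (1) and Lemma 2 we have $\frac12\le c_s\le1$, which gives (3). If $t_{\max}>0$ and (5) fails, then $c_{t_{\max}}=\frac12$, that is,

$$
\beta\,v(mt_{\max})\,I(mt_{\max})=mt_{\max}^2.
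$$

In particular $v(mt_{\max})>0$, and substituting for $I(mt_{\max})$ turns the second line of (3) into (4). ∎

## VI. Conclusion

Both regimes of the concentration theorem of [1] are instances of inequality (2), which follows from Taylor's formula, Markov's inequality and a union bound. The threshold serves only to select the point at which (2) is evaluated. Keeping it out of the probabilistic argument shortens the proof and isolates the one situation in which the original statement needs a correction.
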